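\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Sharp Lower Bounds for Zeros and Critical Points of Kernel Estimates
via a Comparison of Kac--Rice Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well separated the critical points of a function must be
for its kernel estimate to have at least as many on average, at every noise
level. The threshold is explicit, is at most three kernel halfwidths, and is
sharp for every index in every dimension. The proof rests on a comparison
theorem for a signal plus stationary Gaussian noise. At fixed gradient
covariance, the expected number of critical points of each index increases
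with the variances of the second directional derivatives of the noise.
\end{abstract}

\section{Shape Bias of Kernel Smoothers}

Kernel smoothers are often used to count the modes or inflection points of an
unknown function $f$. Let $K$ be the number of sign changes of $f^{(\ell)}$,
called $\ell$-change points, and let $\hat K$ be the corresponding number for
the estimate. Mammen, Marron and Fisher (1992), Mammen (1995) and Riedel
(1997) evaluate $\E[\hat K]-K$ asymptotically, as a measure of the number of
false change points. However, noise destroys change points as well as creating
them. The losses appear as a negative term in Riedel's form of the
Leadbetter--Cryer integral, from which he derives upper bounds. We ask about
the sign: {\em when is $\E[\hat K]\ge K$ at every noise level, however weak or
strong the features of $f$ may be?}

The question cannot be settled path by path, since any feature is lost with
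positive probability. For a strong signal, gains and losses are both
exponentially rare and must be weighed against each other. In this note we
find the exact separation that is needed, both for zeros of arbitrary
differentiable Gaussian processes and for critical points in any dimension.
We show that the expected count does not increase when the noise is replaced
by a suitable sum of sinusoids. For that noise, the count can be bounded path
by path.

The earlier results that we know are limit theorems or integral formulas.
Konakov and Mammen (1997) extend the asymptotics above to multivariate
densities. Schwartzman, Gavrilov and Adler (2011), Cheng and Schwartzman (2017)
and Davenport, Nichols and Schwartzman (2022) show that a strong peak produces
exactly one local maximum with probability tending to one. Cheng (2023)
evaluates Kac--Rice integrals for maxima in the presence of a trend. Our bounds
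hold at each fixed noise level, have no error term, and assume nothing about
the height or curvature of the signal.

We state the main result for the white noise model, the continuum version of
regression with $N$ equally spaced measurements. Finite designs on the line are
treated in Section~\ref{S4}. We write $\|\cdot\|$ for the $L_2$ norm, and
$\phi$ and $\Phi$ for the standard normal density and distribution function.

\medskip\noindent
{\bf Assumption A} {\em Let $D\subset\R^d$ be open, $f\in C^2(D)$, and let $W$
be Gaussian white noise. With $\kappa_h(u)=h^{-d}\kappa(u/h)$ and $\sigma>0$,
the estimate is
\[
\hat f(x)=\int\kappa_h(x-u)f(u)\,du+\frac{\sigma}{\sqrt N}\int\kappa_h(x-u)\,dW(u)
\]
on the set $D_h$ of points $x$ with $x+h\,{\rm supp}\,\kappa\subset D$. The
kernel $\kappa$ is a probability density that is invariant under permutations
and sign changes of the coordinates. It is supported in $[-1,1]^d$ and in no
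smaller centered cube. Its gradient is Lipschitz on $\R^d$, and its second
derivatives have bounded variation.}
\medskip

Radial and product biweight kernels qualify. By Kolmogorov's criterion,
$\hat f$ has $C^2$ paths. The {\em index} of a nondegenerate critical point is
the number of negative eigenvalues of the Hessian, so modes have index $d$.
Let $\hat K_j$ be the number of critical points of $\hat f$ of index $j$ in
$D_h$.

Consider a box $Q=\prod_i(a_i,b_i)$ whose sides have length at least $2w$. We
call $Q$ a {\em $j$-box of $f$ with collar $w$} if there are signs
$s_1,\dots,s_d$, exactly $j$ of them negative, such that for all $x\in Q$ and
all $i$,
\[
s_i\,\partial_if(x)\le0\ \text{ if }x_i<a_i+w,\qquad
s_i\,\partial_if(x)\ge0\ \text{ if }x_i>b_i-w .
\]
On the line, a $1$-box is an interval that begins with a rise of length $w$ and
ends with a fall of length $w$. Only weak inequalities are required, and $f$ is
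unrestricted away from the collars.

\begin{thm}\label{main}
Let Assumption A hold, let $0\le j\le d$, and put
\[
\Delta=h\left(2+\pi\,\frac{\|\partial_1\kappa\|}{\|\partial_1^2\kappa\|}\right).
\]
Then $\Delta\le3h$, and the following hold for all $N$ and $\sigma$.

\noindent
i) If $D$ contains $K_j$ disjoint $j$-boxes of $f$ with collar $\Delta$, then
$\E[\hat K_j]\ge K_j$. If $\kappa$ is radial, each box may have its own
orientation.

\noindent
ii) For each $w<\Delta$ there are $f$ and $D$ such that $D$ is a $j$-box of $f$
with collar $w$, but $\E[\hat K_j]<1$. The function $f$ has exactly one
critical point, which is nondegenerate, has index $j$ and lies in $D_h$.
\end{thm}

A nondegenerate critical point of index $j$ lies in arbitrarily small $j$-boxes
aligned with the axes of its Hessian. So let $f$ have finitely many critical
points, all nondegenerate, and let $\kappa$ be radial. Then no index is
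undercounted on average once $h$ is below a threshold that depends on $f$
alone. Theorem~\ref{main} is proved in Section~\ref{S4}. We begin with one
dimension, where stationarity is not needed.

\section{Lower Bounds for Zero Crossings}\label{S2}

We use the Kac--Rice formula in the following form. See Armentano, Aza\"{\i}s
and Le\'on (2023, Proposition 2.1, Theorem 2.2 and Section 7) and Aza\"{\i}s
and Wschebor (2009, Theorem 6.4).

\begin{thm}[Kac--Rice]\label{KR}
Let $U\subset\R^d$ be open and let $V:U\to\R^d$ be a Gaussian field with $C^1$
paths, such that each $V(x)$ has a density $p_x$. Almost surely
$\det V'\ne0$ at every zero of $V$. For each open set $O$ of matrices, the
expected number of zeros at which $V'\in O$ equals
\[
\int_U\E\big[\,|\det V'(x)|\,1_O(V'(x))\bigm|V(x)=0\,\big]\,p_x(0)\,dx .
\]
\end{thm}

Let $Z$ be a continuous Gaussian process on $[0,T]$ that is $C^1$ on each
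closed piece of a fixed finite partition. Let it have mean $m(t)$ and standard
deviation $\sigma_Z(t)>0$. Define $M=m/\sigma_Z$, and let $\lambda(t)$ be the
standard deviation of $(Z/\sigma_Z)'(t)$. Since $Z/\sigma_Z$ has constant
variance, it is independent of its derivative at each point. The number $N_z$
of zeros therefore satisfies
\begin{equation}\label{LC}
\E[N_z]=\int_0^T\phi(M)\,\E|M'+\lambda\zeta|\,dt ,
\end{equation}
where $\zeta$ is standard normal. This is the integral of Leadbetter and Cryer
(1965). In Riedel's notation, $\lambda=\xi\gamma/\sigma$. The triangle
inequality gives
\begin{equation}\label{upper}
\E[N_z]\le\int_0^T\phi(M)\,|M'|\,dt+\frac1\pi\int_0^Te^{-M^2/2}\lambda\,dt .
\end{equation}
We call $\int_a^b\lambda\,dt$ the {\em noise length} of $[a,b]$. It depends
neither on the mean nor on the amplitude of the noise.

\begin{thm}\label{zeros}
Let $0<x_1<\dots<x_K<T$, with $K\ge1$, divide $[0,T]$ into intervals of noise
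lengths $L_0,\dots,L_K$. If $m$ vanishes at each $x_k$, then
\begin{equation}\label{lower}
\E[N_z]\ \ge\ \min\Big(\frac12,\frac{L_0}\pi\Big)
+\sum_{k=1}^{K-1}\min\Big(1,\frac{L_k}\pi\Big)
+\min\Big(\frac12,\frac{L_K}\pi\Big).
\end{equation}
For every covariance, the right side is the infimum of $\E[N_z]$ over the means
that change sign at the $x_k$ and have no other zeros. Hence $\E[N_z]\ge K$ for
all such means if and only if $L_0,L_K\ge\pi/2$ and all other $L_k\ge\pi$.
\end{thm}

\noindent{\em Proof.}
Consider one of the intervals, $[a,b]$, with noise length $L$. The quantity
$\E|M'+\lambda\zeta|$ is even and convex in $\lambda$, and so is nondecreasing
for $\lambda\ge0$. After multiplying $\lambda$ by a constant at most one, we may
thus assume that $L\le\pi$ for an inner interval and $L\le\pi/2$ for an end
interval. Put $\theta(t)=\int_a^t\lambda$ and
\[
Z^*(t)=M(t)+\alpha\cos\theta(t)+\beta\sin\theta(t),
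\]
with $\alpha$ and $\beta$ independent standard normals. This process has the
same $M$ and $\lambda$. Hence the integral (\ref{LC}) over $[a,b]$ is its
expected number of zeros, which is at least ${\bf P}[Z^*(a)Z^*(b)<0]$.

The two end values have correlation $\cos L$. On an inner interval both are
centered, and the probability is $L/\pi$. On an end interval one is centered
and the other has some mean $\mu$. For $0<L\le\pi/2$, the derivative of the
probability in $\mu$ is $\phi(\mu)[2\Phi(\mu\cot L)-1]$. Its minimum is
therefore the value $L/\pi$ at $\mu=0$. Summing over the intervals proves
(\ref{lower}).

For sharpness, take $M=(-1)^kA_ku_k$ on the $k$th interval, with $A_k>0$. Here
$u_k=(t-x_k)^2(x_{k+1}-t)^2$ on the inner intervals, $u_0=(t-x_1)^2$ and
$u_K=(t-x_K)^2$. As $A_k\to0$, the contribution of the interval to
(\ref{upper}) tends to $L_k/\pi$. As $A_k\to\infty$, it tends to $1$ for an
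inner interval and to $1/2$ for an end interval. Choose the smaller limit on
each interval.
\eop

Thus noise cannot lower the expected number of zeros when the zeros of the
signal are half a noise wavelength apart. The proof used two facts: smoother
noise gives fewer zeros, and a sinusoid can be handled directly. We now extend
both to fields.

\section{Comparison of Critical Point Counts}\label{S3}

\noindent
{\bf Assumption B} {\em The field $X$ on $\R^d$ is centered, stationary and
Gaussian, with $C^2$ paths, and $\nabla X(0)$ has a density $p$.}
\medskip

Let $\rho_X$ be the symmetric spectral measure of $X$ and put
$H_X=\nabla^2X(0)$. For every quadratic form $q$ on symmetric matrices,
\begin{equation}\label{spec}
\E[q(H_X)]=\int q(\omega\omega^T)\,d\rho_X(\omega).
\end{equation}
In particular $\Var[\partial_v^2X]=\int(\omega\cdot v)^4d\rho_X$, where
$\partial_v=v\cdot\nabla$. Odd spectral moments vanish, so $H_X$ is independent
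of $\nabla X(0)$.

Let $C_j(Z,U)$ be the number of critical points of $Z$ of index $j$ in the open
set $U$. For a symmetric matrix $B$, let $F_j(B)=|\det B|$ if $B$ has exactly
$j$ negative eigenvalues, and $F_j(B)=0$ otherwise. This function is
continuous. For $m\in C^2(U)$, Theorem~\ref{KR} gives
\begin{equation}\label{KRj}
\E[C_j(m+X,U)]=\int_Up(\nabla m(x))\,\E\big[F_j(\nabla^2m(x)+H_X)\big]\,dx .
\end{equation}

We record one limit. Let exactly $j$ of the signs $s_1,\dots,s_d$ be negative.
Then for real $b$,
\begin{equation}\label{steep}
\lim_{a\to\infty}a^{1-d}\,
\E\big[F_j({\rm diag}(s_1b,s_2a,\dots,s_da)+H_X)\big]
=\E\big[(b+\partial_1^2X)^+\big],
\end{equation}
and the convergence is bounded for bounded $b$. To see this, multiply the
matrix on both sides by ${\rm diag}(1,a^{-1/2},\dots,a^{-1/2})$. This preserves
the index and absorbs the factor $a^{1-d}$. The product tends to
${\rm diag}(s_1b+\partial_1^2X,s_2,\dots,s_d)$, and dominated convergence
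applies.

\begin{thm}[Comparison]\label{comp}
Let $X$ and $Y$ satisfy Assumption B with the same gradient covariance, and let
$0\le j\le d$. The following are equivalent.

\noindent
i) $\Var[\partial_v^2X]\ge\Var[\partial_v^2Y]$ for every $v\in\R^d$.

\noindent
ii) $\E[C_j(m+X,U)]\ge\E[C_j(m+Y,U)]$ for every open $U$ and every
$m\in C^2(U)$.
\end{thm}

\noindent{\em Proof.}
By (\ref{KRj}), statement ii) follows from
\begin{equation}\label{matrix}
\E[F_j(A+H_X)]\ge\E[F_j(A+H_Y)]\quad\text{for all symmetric }A .
\end{equation}
It also implies (\ref{matrix}), on taking $m=x^TAx/2$ on a ball. If
(\ref{matrix}) holds, then (\ref{steep}) with $b=0$ gives i) along the first
coordinate axis. That axis may be chosen freely, so ii) implies i).

Now assume i), and fix $\epsilon>0$. Since $\int_0^\epsilon ds/s=\infty$, there
is a smooth probability density $g''$, compactly supported in $(0,\epsilon)$,
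with
\[
s\,g''(s)\le\epsilon .
\]
Let $g$ be its second antiderivative with $g(0)=g'(0)=0$. Then $g$ vanishes
near $0$, and $0\le s-g(s)\le\epsilon$ for $s\ge0$. Put $G=g\circ F_j$. The
index is locally constant on invertible matrices, and $G$ vanishes near the
singular ones. So $G$ is smooth, its derivatives grow polynomially, and
$|G-F_j|\le\epsilon$.

Take $H_X$ and $H_Y$ independent and let $B_t=A+\sqrt t\,H_X+\sqrt{1-t}\,H_Y$.
Let $\rho$ be the signed measure $\rho_X-\rho_Y$. Gaussian integration by parts
and (\ref{spec}) give, for $0<t<1$,
\begin{equation}\label{interp}
\frac d{dt}\E[G(B_t)]=\frac12\E[J(B_t)],\qquad
J(B)=\int\frac{d^2}{du^2}G(B+u\,\omega\omega^T)\Big|_{u=0}\,d\rho(\omega).
\end{equation}
We have $J(B)=0$ unless $B$ is invertible with index $j$. For such $B$, let
$\mu_i$ be the eigenvalues and $v_i$ orthonormal eigenvectors, and put
$c_i=\prod_{l\ne i}\mu_l$. The determinant is affine in rank one directions:
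\[
\det(B+u\,\omega\omega^T)=\det B+u\sum_ic_i(\omega\cdot v_i)^2 .
\]
Therefore
\[
J(B)=g''(|\det B|)\Big[\sum_ic_i^2\int(\omega\cdot v_i)^4d\rho
+\sum_{i\ne k}c_ic_k\int(\omega\cdot v_i)^2(\omega\cdot v_k)^2d\rho\Big].
\]
The first sum is nonnegative by i). The second is absent if $d=1$. If $d\ge2$,
each of its terms contains the determinant as a factor, because
\[
c_ic_k=\det B\prod_{l\ne i,k}\mu_l .
\]
The second sum is thus at most $C\,|\det B|\,|B|^{d-2}$ in absolute value,
where $|B|$ is the operator norm and $C=\int|\omega|^4d(\rho_X+\rho_Y)$. By the
choice of $g$,
\[
J(B)\ge-\epsilon\,C\,|B|^{d-2}.
\]
Integrating (\ref{interp}) gives $\E[G(A+H_X)]\ge\E[G(A+H_Y)]-C'\epsilon$, with
$C'$ independent of $\epsilon$. Letting $\epsilon\to0$ proves (\ref{matrix}).
\eop

We have not met Theorem~\ref{comp} elsewhere, even for $m=0$. The interpolation
goes back to Slepian (1962). The closest result is the theorem of \v{S}ver\'ak
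(1992) that $F_j$ is quasiconvex on symmetric matrices. It yields
(\ref{matrix}) when the difference of the variances in i) has the form
$\int(\omega\cdot v)^4d\rho'$ with $\rho'$ a {\em positive} measure. Our sharp
constant needs more. In the next comparison the difference can vanish on every
coordinate axis without vanishing identically, which is impossible for positive
$\rho'$.

From now on, we suppose that for some $\tau,\nu>0$,
\begin{equation}\label{nu}
{\bf Cov}[\nabla X]=\tau^2I,\qquad
\Var[\partial_v^2X]\ge\tau^2\nu^2\sum_iv_i^4\quad\text{for all }v .
\end{equation}
A linear change of variables achieves this whenever $X$ has a spectral density.
Suppose that $\rho_X$ is invariant under permutations and sign changes of the
coordinates, as it is for isotropic noise. Then
\[
\Var[\partial_v^2X]=\sum_iv_i^4\int\omega_1^4\,d\rho_X
+3\sum_{i\ne k}v_i^2v_k^2\int\omega_1^2\omega_2^2\,d\rho_X .
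\]
In this case (\ref{nu}) holds, with equality on the axes, for
\begin{equation}\label{nu2}
\nu^2=\Var[\partial_1^2X]\,/\,\Var[\partial_1X].
\end{equation}

\begin{thm}\label{box}
Let Assumption B and (\ref{nu}) hold. If $Q$ is a $j$-box of $m\in C^2(Q)$ with
collar $w$, then
\[
\E[C_j(m+X,Q)]\ge\min(1,\nu w/\pi)^d .
\]
In particular, the expectation is at least one when $w\ge\pi/\nu$. If
(\ref{nu2}) also holds and $w<\pi/\nu$, then it is less than one for some
nondegenerate quadratic form $m$ of index $j$ and some $j$-box of $m$ with
collar $w$.
\end{thm}

\noindent{\em Proof.}
We may assume $w\le\pi/\nu$. With independent standard normals
$\alpha_i,\beta_i$, let
\begin{equation}\label{Y}
Y(x)=\frac\tau\nu\sum_{i=1}^d(\alpha_i\cos\nu x_i+\beta_i\sin\nu x_i).
\end{equation}
Then ${\bf Cov}[\nabla Y]=\tau^2I$ and
$\Var[\partial_v^2Y]=\tau^2\nu^2\sum_iv_i^4$. By Theorem~\ref{comp}, it
suffices to prove the bound for $Z=m+Y$. Almost surely, the critical points of
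$Z$ are nondegenerate.

The derivative $\partial_iY$ is a sinusoid in $x_i$ alone, with uniform phase.
It fails to take a prescribed sign on a given interval of length $w$ with
probability $(1-\nu w/\pi)/2$. So with probability at least $\nu w/\pi$, there
are points $a_i'\in(a_i,a_i+w)$ and $b_i'\in(b_i-w,b_i)$ with
\[
s_i\,\partial_iY(a_i')<0<s_i\,\partial_iY(b_i').
\]
These events are independent for different $i$. Suppose that they all occur,
and let $Q'=\prod_i[a_i',b_i']$. By the collar conditions, $s_i\partial_iZ$ is
negative on the whole face $x_i=a_i'$ and positive on the whole face
$x_i=b_i'$.

The flow $\dot x=-\nabla Z$ therefore crosses the faces with $s_i=1$ strictly
inward and the faces with $s_i=-1$ strictly outward. So $Q'$ is an isolating
block whose exit set $S$ is the union of the latter faces. The Morse
inequalities for such a block (Conley 1978; Conley and Zehnder 1984) state that
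the number of critical points of index $j$ in $Q'$ is at least the rank of the
homology group $H_j(Q',S)$. The pair $(Q',S)$ is homotopy equivalent to a
$j$-dimensional cube and its boundary, so this rank is one. This proves the
bound.

For sharpness, let $\psi\in C^2[-r,r]$ and
\begin{equation}\label{test}
m_a(x)=s_1\psi(x_1)+\frac a2\sum_{i\ge2}s_ix_i^2,\qquad x\in Q_r=(-r,r)^d .
\end{equation}
In (\ref{KRj}) the density $p$ is a product, and each integral over $x_i$ with
$i\ge2$ is asymptotic to $1/a$. By (\ref{nu2}),
$\E[(b+\partial_1^2X)^+]\le b^++\tau\nu/\sqrt{2\pi}$. Hence (\ref{steep}) gives
\begin{equation}\label{limit}
\lim_{a\to\infty}\E[C_j(m_a+X,Q_r)]\le
\int_{-r}^r\phi\Big(\frac{\psi'}\tau\Big)\frac{(\psi'')^+}\tau\,dt
+\frac\nu{2\pi}\int_{-r}^re^{-\psi'^2/2\tau^2}dt .
\end{equation}
For $r=w<\pi/\nu$ and $\psi=0$, the right side is $\nu w/\pi<1$. Fix a large
$a$ and replace $\psi$ by $\delta t^2$. By continuity of (\ref{KRj}), the
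expectation remains below one for small $\delta>0$.
\eop

For modes there is a second criterion, which uses only the values of the
signal.

\begin{thm}\label{modes}
Let $X$ be isotropic and satisfy Assumption B, with $\nu$ given by (\ref{nu2}).
Let $U$ be bounded and open, and let $m$ be $C^2$ near $\overline U$. Suppose
that $m\le c$ on $\partial U$ and $m\ge c$ on a compact set $V\subset U$. Then
$\E[C_d(m+X,U)]\ge1$ in each of the following cases.

\noindent
i) $V$ is a cube of side $2\pi/\nu$.

\noindent
ii) $d=2$ and $V$ is a regular hexagon with opposite sides $2\pi/\nu$ apart.

\noindent
In ii), the hexagon cannot be replaced by any compact set with less than
$3/\pi\approx0.955$ times its area.
\end{thm}

\noindent{\em Proof.}
In case i), align the axes with the cube and use the field (\ref{Y}). In case
ii), take three vectors $\omega_k$ of length $2\nu/\sqrt3$ at mutual angles
$2\pi/3$, and let
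\[
Y(x)=\frac\tau{\sqrt2\,\nu}\sum_{k=1}^3
\big(\alpha_k\cos(\omega_k\cdot x)+\beta_k\sin(\omega_k\cdot x)\big).
\]
Here $\sum_k(\omega_k\cdot v)^2=2\nu^2|v|^2$ and
$\sum_k(\omega_k\cdot v)^4=2\nu^4|v|^4$. The periods of $Y$ form a triangular
lattice of spacing $2\pi/\nu$. We rotate the $\omega_k$ so that $V$ is a
translate of its Voronoi cell.

In both cases Theorem~\ref{comp} lets us replace $X$ by $Y$, and $Y$ attains
its global maximum in the period cell $V$. Thus
\[
\max_V\,(m+Y)\ \ge\ c+\max Y\ \ge\ \max_{\partial U}\,(m+Y).
\]
So $m+Y$ attains its maximum over $\overline U$ at a point of $U$. Almost
surely this critical point is nondegenerate, and then its index is $d$.

For the last claim, let $m\equiv c$ and let $U$ shrink to $V$. An isotropic
planar field has on average $\nu^2/(6\sqrt3\,\pi)$ maxima per unit area
(Longuet-Higgins 1957). So $V$ must have area at least $6\sqrt3\,\pi/\nu^2$,
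while the hexagon has area $2\sqrt3\,\pi^2/\nu^2$.
\eop

The random sinusoid is a classical example in crossing theory, and periodic
Gaussian fields were used to study nodal sets by Kurlberg and Wigman (2018).
Theorem~\ref{comp} turns statements about these special fields into statements
about general noise.

\section{Number of Change Points and Modes}\label{S4}

\noindent{\em Proof of Theorem~\ref{main}.}
Write $\hat f=m+X$ with $m=f*\kappa_h$. The noise satisfies Assumption B and has
the symmetries of the kernel. So (\ref{nu}) and (\ref{nu2}) hold with
\[
\nu=\frac{\|\partial_1^2\kappa\|}{h\,\|\partial_1\kappa\|},\qquad
\Delta=2h+\frac\pi\nu .
\]
On each line parallel to the first axis, $\partial_1\kappa$ vanishes at $\pm1$
and has integral zero. Wirtinger's inequality for functions of period $2$ gives
$\nu h\ge\pi$, so $\Delta\le3h$.

i) Let $\prod_i(a_i,b_i)$ be a $j$-box of $f$ with collar $\Delta$. We have
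$\partial_im=(\partial_if)*\kappa_h$ and $\kappa\ge0$. Hence
$\prod_i(a_i+h,b_i-h)\subset D_h$ is a $j$-box of $m$ with collar
$\Delta-2h=\pi/\nu$. Apply Theorem~\ref{box} and sum over the boxes. A radial
kernel satisfies Assumption A in every orthonormal frame.

ii) A box with a given collar also has every smaller collar, so we may assume
$2h<w<\Delta$. Let $D=(-w,w)^d$, so that $D_h=Q_r$ with $r=w-h$. Take
\[
f(x)=s_1\big[A\max(-x_1,0)^3+\delta x_1^2\big]+\frac a2\sum_{i\ge2}s_ix_i^2 .
\]
For positive $A$, $a$ and $\delta$, the set $D$ is a $j$-box with collar $w$.
The only critical point is the origin, and it is nondegenerate of index $j$.

First set $\delta=0$. Up to a constant, $m$ then has the form (\ref{test}) with
$\psi'=Au$. Here $u$ is a fixed nondecreasing function that is negative for
$t<h$ and zero for $t\ge h$. The first term on the right of (\ref{limit}) is
the increase of $\Phi(\psi'/\tau)$ over $[-r,r]$, which is at most $1/2$. As
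$A\to\infty$, the second term tends to $\nu(w-2h)/2\pi<1/2$. Choosing $A$
large, then $a$ large, and then $\delta$ small gives $\E[\hat K_j]<1$.
\eop

The criterion for modes gives a radius that does not depend on the dimension.

\begin{cor}\label{ball}
Let Assumption A hold with a radial kernel, and let $U$ be a bounded open set
with $\overline U\subset D_h$. Suppose that $f\ge c$ on a closed ball of radius
$5h$ in $U$, and that $f\le c$ within distance $h$ of $\partial U$. Then the
expected number of modes of $\hat f$ in $U$ is at least one, for all $d$, $N$
and $\sigma$.
\end{cor}

\noindent{\em Proof.}
The kernel is supported in the unit ball. So $m\le c$ on $\partial U$, and
$m\ge c$ on a ball of radius $4h$ in $U$. By Theorem~\ref{modes} i), it is
enough to show that $\pi\sqrt d/\nu\le4h$. For $d\le16$, this follows from
$\nu h\ge\pi$.

For $d>16$, put $u=\partial_1\kappa$. A radial spectral measure satisfies
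$\int\omega_1^4=3\int\omega_1^2\omega_2^2$, so
$\|\partial_1u\|^2=3\|\nabla u\|^2/(d+2)$. Also
$d\|u\|^2=-2\int u\,x\cdot\nabla u\,dx\le2\|u\|\,\|\nabla u\|$. Hence
$(\nu h)^2\ge3d^2/(4d+8)$, and
$\pi^2d/(\nu h)^2\le4\pi^2(d+2)/(3d)<16$.
\eop

We return to $\ell$-change points on $[0,1]$, where finite designs can be
treated exactly. Let $Z(t)$, $h\le t\le1-h$, be an estimate of $f^{(\ell)}(t)$
that is linear in Gaussian data and satisfies the hypotheses of
Section~\ref{S2}. Let $\hat K$ be its number of zeros. We call $Z$ {\em sign
preserving} if $\E[Z(t)]\ge0$ whenever $f^{(\ell)}\ge0$ on $[t-h,t+h]$.

A local polynomial fit of degree $\ell$, with nonnegative weights on this
window, is sign preserving on any design for which it is defined. Indeed, by
the Cauchy--Binet formula, its leading coefficient is a convex combination of
$\ell$th divided differences of the data.

The white noise estimate $\hat f^{(\ell)}$ is also sign preserving. For it we
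take a kernel $\kappa\ge0$ whose support has convex hull $[-1,1]$, with
$\kappa^{(\ell)}$ Lipschitz on $\R$ and $\kappa^{(\ell+1)}$ of bounded
variation.

\begin{cor}\label{change}
Let $f\in C^\ell[0,1]$ and $0=x_0<\dots<x_{K+1}=1$, with
$(-1)^kf^{(\ell)}\ge0$ on $[x_k,x_{k+1}]$. If $Z$ is sign preserving and each
interval $[x_k+h,x_{k+1}-h]$ has noise length at least $\pi$, then
$\E[\hat K]\ge K$. For the white noise estimate, the condition is
\[
x_{k+1}-x_k\ \ge\ \Delta_\ell
=h\left(2+\pi\,\frac{\|\kappa^{(\ell)}\|}{\|\kappa^{(\ell+1)}\|}\right).
\]
Provided that $\Delta_\ell\le1/3$, no smaller separation suffices.
\end{cor}

\noindent{\em Proof.}
The mean of $Z$ has weakly alternating signs on the stated intervals. So it
vanishes somewhere in $[x_k-h,x_k+h]$ for each $1\le k\le K$, and
Theorem~\ref{zeros} applies to these zeros. For the white noise estimate,
$\lambda=\|\kappa^{(\ell+1)}\|/(h\|\kappa^{(\ell)}\|)$.

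For sharpness, let $2h<w<\Delta_\ell$ and
\[
f^{(\ell)}(t)=A\max\big(|t-\tfrac12|-\tfrac w2,\,0\big)^2
+\delta\big[(t-\tfrac12)^2-\tfrac{w^2}4\big].
\]
For positive $A$ and $\delta$ we have $K=2$, and all three gaps are at least
$w$. For $\delta=0$, the mean of $Z$ is convex and nonnegative, and it vanishes
exactly on an interval of length $w-2h$. The first term of (\ref{upper}) is
then at most $1$. As $A\to\infty$, the second tends to $\lambda(w-2h)/\pi<1$.
So $\E[\hat K]<2$ for large $A$ and small $\delta>0$.
\eop

Wirtinger's inequalities give $\Delta_0\le4h$, and $\Delta_\ell\le3h$ for
$\ell\ge1$. For extrema and the biweight kernel,
$\Delta_1=(2+\pi\sqrt{2/21})\,h\approx2.97h$. The weighted estimator of Riedel
(1997) is sign preserving only up to its discretization error.
Theorem~\ref{zeros} applies to it exactly, with the zeros of its mean in place
of those of $f^{(\ell)}$.

For a count $C$, the inequality $\E[C]\ge1$ is equivalent to
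${\bf P}[C=0]\le\E[(C-1)^+]$. Thus the probability of losing a well separated
feature never exceeds the expected number of its false copies. Below the
critical separation this can fail, and $\E[\hat K]-K$ can be negative. For
$d\ge2$ our proofs require stationary noise, so they leave open the
corresponding question for irregular multivariate designs.

\section*{References}
{\small\parindent=0pt\parskip=3pt

Armentano, D., Aza\"{\i}s, J.-M. and Le\'on, J.R. (2023). On a general
Kac--Rice formula for the measure of a level set. arXiv:2304.07424.

Aza\"{\i}s, J.-M. and Wschebor, M. (2009). {\em Level Sets and Extrema of
Random Processes and Fields.} Wiley.

Cheng, D. (2023). On local maxima of smooth Gaussian nonstationary processes
and stationary planar fields with trends. arXiv:2307.01974.

Cheng, D. and Schwartzman, A. (2017). Multiple testing of local maxima for
detection of peaks in random fields. {\em Ann. Statist.} 45. arXiv:1405.1400.

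Conley, C. (1978). {\em Isolated Invariant Sets and the Morse Index.} CBMS
Regional Conference Series 38, Amer. Math. Soc.

Conley, C. and Zehnder, E. (1984). Morse-type index theory for flows and
periodic solutions for Hamiltonian equations. {\em Comm. Pure Appl. Math.} 37.

Davenport, S., Nichols, T.E. and Schwartzman, A. (2022). Confidence regions
for the location of peaks of a smooth random field. arXiv:2208.00251.

Konakov, V. and Mammen, E. (1997). The shape of kernel density estimates in
higher dimensions. {\em Math. Methods Statist.} 6.

Kurlberg, P. and Wigman, I. (2018). Variation of the Nazarov--Sodin constant
for random plane waves and arithmetic random waves. {\em Adv. Math.} 330.

Leadbetter, M.R. and Cryer, J.D. (1965). On the mean number of curve crossings
by non-stationary normal processes. {\em Ann. Math. Statist.} 36.

Longuet-Higgins, M.S. (1957). Statistical properties of an isotropic random
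surface. {\em Phil. Trans. Roy. Soc. London A} 250.

Mammen, E. (1995). On qualitative smoothness of kernel density estimates.
{\em Statistics} 26.

Mammen, E., Marron, J.S. and Fisher, N.I. (1992). Some asymptotics for
multimodality tests based on kernel density estimates. {\em Probab. Theory
Related Fields} 91.

Riedel, K.S. (1997). Improved asymptotics for zeros of kernel estimates via a
reformulation of the Leadbetter--Cryer integral. {\em Statist. Probab. Lett.}
32. arXiv:1803.03896.

Schwartzman, A., Gavrilov, Y. and Adler, R.J. (2011). Multiple testing of local
maxima for detection of peaks in 1D. {\em Ann. Statist.} 39. arXiv:1203.3063.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise.
{\em Bell System Tech. J.} 41.

\v{S}ver\'ak, V. (1992). New examples of quasiconvex functions.
{\em Arch. Rational Mech. Anal.} 119.
\par}

\end{document}
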